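# Image Convexity of Quadratic Systems with Infinite Dimensional Image and a Converse of the Perron–Frobenius Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $a$ be a densely defined, closed, coercive quadratic form on a real $L^2$ space, whose domain is locally compactly embedded in that space. We determine when the nonconvex systems $a(u)\le c,\ u^2\ge\rho$ and $a(u)\le c,\ u^2=\rho$, with image in $\mathbb R\times L^1$, are image convex. The first is image convex iff the Green operator of $a$ preserves positivity after conjugation by a function with values $\pm1$. The second is image convex iff the semigroup of $a$ has this property. In both cases, image convexity is equivalent to convexlikeness and to the absence of a duality gap for all $\rho$. When the resolvent is compact, we deduce a converse of the Perron–Frobenius theorem: if the lowest eigenvalue is simple for every bounded potential, then the semigroup preserves positivity up to such a change of signs.

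**Keywords** Image space · Generalized system · Hidden convexity · Positivity preserving operator · Duality gap

**Mathematics Subject Classification** 90C26 · 90C46 · 47B65

## 1 Introduction

In the image space approach [1], optimality is expressed as the impossibility of a system, and multipliers arise by separating the image of the system from a cone. A system is image convex [2] when its impossibility always admits such a linear certificate.

Li and Mastroeni [3] studied this property for infinite dimensional images and cones with empty interior. Their sufficient condition [3, Theorem 4.3] combines a generalized convexlikeness assumption with a condition on the quasi interior of the cone generated by the extended image. Both assumptions concern the image, which is rarely known. Two questions remain. Can image convexity be recognized from the data of a nonconvex system? Is the convexity assumption necessary?

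We answer both questions for the systems
$$a(u)\le c,\quad u^2\ge\rho\qquad\text{and}\qquad a(u)\le c,\quad u^2=\rho .$$
Here $a$ is a closed coercive quadratic form on a real $L^2$ space, subject to a local compactness assumption of Rellich type. There is one nonconvex quadratic constraint at almost every point, so theorems on a few quadratic forms, such as that of Dines [4], do not apply.

We prove that the first system is image convex exactly when the Green operator of $a$ preserves positivity up to a fixed change of signs (Theorem 4.1). For the second system, the semigroup takes the place of the Green operator (Theorem 4.2). The compactness assumption cannot be dropped (Example 4.1).

The sufficiency of conditions of this kind is well known. Sign conditions make the semidefinite relaxation of a finite quadratic program exact [5, 6]. The Dirichlet integral is convex as a function of $u^2$ [7, 8], and this extends to the forms satisfying the first criterion of Beurling and Deny [9]. On necessity, the closest work is that of Chancelier and De Lara [10, 11]. They characterize by a sign condition the quadratic functions on $\mathbb R^n$ whose infimum, for prescribed squares of the coordinates, is convex.

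Our main contribution is necessity on an arbitrary $\sigma$-finite measure space, for inequality as well as equality constraints. In $\mathbb R^n$ there are finitely many sign patterns, and the coordinates can be varied one at a time. Without atoms, the set where a minimizer changes sign might move continuously, and the domain of $a$ need not be stable under truncation. We exclude such motion by an estimate on the logarithm of regularized minimizers (Lemma 4.1).

The proof passes through the multiplicity of extreme eigenvalues. Lieb [12] used degenerate ground states to disprove the convexity of a density functional, and the link between sign changes and eigenvalue crossings goes back to Herzberg and Longuet-Higgins [13]. For operators with compact resolvent, we obtain converses of the classical theorems which derive the simplicity of the first eigenvalue from positivity (Theorem 5.1).

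Section 2 fixes the setting. Section 3 relates image convexity to convexlikeness and draws spectral consequences. Section 4 contains the two characterizations, and Section 5 applies them to eigenvalue problems and to variational problems.

## 2 Preliminaries

Let $V$ be a real Banach space, $\mathcal H\subseteq V$ a convex cone with positive polar $\mathcal H^*$, and $F:K\times Y\to V$. Consider the generalized system
$$F(x;y)\in\mathcal H,\qquad x\in K. \tag{1}$$
Its image is $\mathcal K_y:=F(K;y)$, and its extended image is $\mathcal E_y:=\mathcal K_y-\mathcal H$.

**Definition 2.1** (see [2, 3]) System (1) is *image convex* if, for every $y\in Y$ for which it is impossible, there is $\lambda^*\in\mathcal H^*\setminus\{0\}$ with $\langle\lambda^*,F(x;y)\rangle\le0$ for all $x\in K$. It is *convexlike* if every $\mathcal E_y$ is convex.

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space with $\mu(\Omega)>0$. All functions are real, and relations between functions or sets hold up to null sets. The norm and inner product of $L^2=L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The support of $u$ is the set $\{u\ne0\}$.

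Let $a$ be a symmetric bilinear form on a dense subspace $D\subseteq L^2$, and put $a(u):=a(u,u)$. Unless otherwise stated, we assume the following.

- **(A1)** $(D,a)$ is a Hilbert space, and $a(u)\ge\kappa\|u\|^2$ for some $\kappa>0$.
- **(A2)** There are measurable sets $\Omega_1\subseteq\Omega_2\subseteq\cdots$ with union $\Omega$ such that each map $u\mapsto1_{\Omega_n}u$ is compact from $D$ to $L^2$.

Assumption (A2) is automatic when $\mu$ is purely atomic. By Rellich's theorem, it holds when $D$ is continuously embedded in a Sobolev space of positive order on an open subset of $\mathbb R^d$.

Let $A$ be the self-adjoint operator of $a$ and $R:=A^{-1}$ its Green operator, so that $a(Rg,v)=\langle g,v\rangle$.

An operator is *positivity preserving* if it maps $L^2_+$ into itself. A *sign function* is a measurable $s:\Omega\to\{-1,1\}$, which we identify with multiplication by $s$.

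A measurable set $S$ is *invariant* if $R$ maps $L^2(S)$ into itself, that is, if $1_S$ commutes with $R$. In this case $1_SD\subseteq D$ and $a(u)=a(1_Su)+a(1_{S^c}u)$. The restriction of $a$ to the functions supported in $S$ again satisfies (A1) and (A2). The form is *irreducible* if only $\emptyset$ and $\Omega$ are invariant. An invariant set of positive measure is *minimal* if the restricted form is irreducible.

Since $D$ is dense and $\mu$ is $\sigma$-finite, there are $v_i\in D$ with $a(v_i)=1$ whose supports cover $\Omega$. Put $\sigma:=(\sum_{i\ge1}2^{-i}v_i^2)^{1/2}$. Then $\sigma\in L^2$, $\sigma>0$, and for $W\in L^\infty$,
$$\int Wv^2\le a(v)\ \ \forall v\in D\quad\Longrightarrow\quad\int W\sigma^2\le1. \tag{2}$$

The first of the next three lemmas is standard.

**Lemma 2.1** *Let $P$ be a bounded positivity preserving operator on $L^2$. If $f\in L^2_+$ and $f_1^2+f_2^2\le f^2$, then*
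$$\langle Pf_1,f_1\rangle+\langle Pf_2,f_2\rangle\le\langle Pf,f\rangle .$$

*Proof* Apply $P$ to $f_1\cos t+f_2\sin t\le f$ for rational $t$. This gives $(Pf_1)^2+(Pf_2)^2\le(Pf)^2$. Now use the Cauchy–Schwarz inequality pointwise. □

**Lemma 2.2**

(i) *If $s,s'$ are sign functions such that $sRs$ and $s'Rs'$ are positivity preserving, then $\{s\ne s'\}$ is invariant.*

(ii) *Suppose that for every $\lambda\ge0$ there is a sign function $s_\lambda$ such that $s_\lambda(A+\lambda)^{-1}s_\lambda$ is positivity preserving. Then $s_0e^{-tA}s_0$ is positivity preserving for all $t>0$.*

*Proof* (i) Let $f,g\ge0$ be supported in $\{s\ne s'\}$ and $\{s=s'\}$, respectively. The numbers $\langle sRsf,g\rangle$ and $\langle s'Rs'f,g\rangle$ are nonnegative and opposite, so they vanish.

(ii) Since $R=\sum_{j\ge0}\lambda^j(A+\lambda)^{-j-1}$, the operator $s_\lambda Rs_\lambda$ is positivity preserving. By (i), $s_0s_\lambda$ commutes with $R$, and hence with $(A+\lambda)^{-1}$. Thus
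$$s_0(A+\lambda)^{-1}s_0=s_\lambda(A+\lambda)^{-1}s_\lambda .$$
Finally, $e^{-tA}$ is the strong limit of $(I+tA/n)^{-n}$. □

**Lemma 2.3** *There is a measure $\mu'$ equivalent to $\mu$ for which* (A1) *holds and the embedding $D\subseteq L^2(\mu')$ is dense and compact. Passing to $\mu'$ changes neither the invariant sets nor the sign functions which make the Green operator positivity preserving.*

*Proof* Let $\pi:=\sum_{n\ge1}2^{-n}1_{\Omega_n}$ and $\mu':=\pi\mu$. Then $0<\pi\le1$, and the embedding is a norm limit of the compact maps $u\mapsto1_{\Omega_n}u$. The new Green operator is $g\mapsto R(\pi g)$. The remaining assertions follow by density. □

## 3 Image of a Quadratic System and Convexity Properties of Its Extension

In (1), take $K:=D$, $V=Y:=\mathbb R\times L^1$ and
$$F(u;y):=(c-a(u),\,u^2-\rho),\qquad y=(c,\rho).$$
The cones $\mathbb R_+\times L^1_+$ and $\mathbb R_+\times\{0\}$ give, respectively, the systems
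$$a(u)\le c,\quad u^2\ge\rho,\quad u\in D, \tag{3}$$
$$a(u)\le c,\quad u^2=\rho,\quad u\in D. \tag{4}$$
Both cones have empty interior when $L^1$ is infinite dimensional.

For either system, let $\mathcal S$ be the set of parameters for which it is possible. This set is a cone, and each $\mathcal E_y$ is its image under an affine bijection. Hence (3) is convexlike iff
$$\forall u,v\in D\ \ \exists w\in D:\qquad a(w)\le a(u)+a(v),\quad w^2\ge u^2+v^2. \tag{5}$$
System (4) is convexlike iff (5) holds with $w^2=u^2+v^2$.

For $\rho\in L^1_+$, define the primal and dual values
$$p(\rho):=\inf\{c:(c,\rho)\in\mathcal S\},\qquad d(\rho):=\sup_W\int W\rho .$$
Here $W$ ranges over the bounded functions with $\int Wv^2\le a(v)$ for all $v\in D$. For (3) we also require $W\ge0$.

**Proposition 3.1** *For each of the systems* (3) *and* (4), *the set $\mathcal S$ is closed, and the following statements are equivalent:*

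(i) *the system is image convex;*

(ii) *the system is convexlike;*

(iii) *$p(\rho)=d(\rho)$ for every $\rho\in L^1_+$.*

*Proof* By (A1) and (A2), a sequence on which $a$ is bounded has a subsequence converging weakly in $D$ and almost everywhere. Since $a$ is weakly lower semicontinuous, $\mathcal S$ is closed.

(ii)⇒(i). Let $(c,\rho)$ lie outside the closed convex cone $\mathcal S$. There is $(\theta,W)\in\mathbb R\times L^\infty$ such that $\theta c'\ge\int W\rho'$ for all $(c',\rho')\in\mathcal S$, while $\theta c<\int W\rho$. Then $(\theta,W)\in\mathcal H^*\setminus\{0\}$ and
$$\theta(c-a(u))+\int W(u^2-\rho)\le0,\qquad\forall u\in D. \tag{6}$$

(i)⇒(iii). Clearly $d\le p$. Let $\rho>0$ and $c<p(\rho)$, and choose $(\theta,W)\in\mathcal H^*\setminus\{0\}$ satisfying (6). By homogeneity, $\int Wu^2\le\theta a(u)$ for all $u$, and $\theta c\le\int W\rho$. If $\theta=0$, these inequalities give $W\le0$ and then $W=0$, which is excluded. Thus $\theta>0$ and $c\le d(\rho)$. This proves (iii) for $\rho>0$.

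For $\rho\ge0$ and $\delta>0$, it follows from (2) that $p(\rho+\delta\sigma^2)\le d(\rho)+\delta$. Let $\delta\to0$ and use the closedness of $\mathcal S$.

(iii)⇒(ii). We have $d(u^2+v^2)\le a(u)+a(v)$, and a finite value of $p$ is attained. □

Suppose now that the embedding $D\subseteq L^2$ is compact. For $W\in L^\infty_+\setminus\{0\}$, define $T_W:D\to D$ by $T_Wv:=R(Wv)$. Since $a(T_Wu,v)=\int Wuv$, this operator is compact, self-adjoint and nonnegative on $(D,a)$. Its largest eigenvalue and the corresponding eigenspace are
$$\Lambda(W):=\max_{a(v)=1}\int Wv^2>0,\qquad N(W):=\Big\{v\in D:\int Wv^2=\Lambda(W)a(v)\Big\}.$$

We shall use the following fact from perturbation theory [14, Chapter VII]. If $\dim N(W)=1$, then the largest eigenvalue and a normalized eigenvector $v$ are differentiable under bounded perturbations of $W$. The derivative of the eigenvalue in the direction $U$ is $\int Uv^2$.

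**Lemma 3.1** *Let the embedding be compact and let* (5) *hold. For every $W\in L^\infty_+\setminus\{0\}$, the space $N(W)$ has a basis $u_1,\dots,u_n$ with $u_iu_j=0$ on $\{W>0\}$ for $i\ne j$.*

*Proof* Let $u,v\in N(W)$ and take $w$ from (5). Then
$$\Lambda(W)a(w)\le\int W(u^2+v^2)\le\int Ww^2\le\Lambda(W)a(w).$$
Hence $w\in N(W)$, and $w^2=u^2+v^2$ on $\{W>0\}$.

Restrict all functions to $\{W>0\}$; this restriction is injective on $N(W)$. The squares of the elements of $N(W)$ form a convex cone, which has interior points in its finite dimensional linear span $E$. This cone is a polynomial image of $\mathbb R^n$, where $n=\dim N(W)$. Therefore $\dim E\le n$. By polarization, $E$ contains all products of two elements of $N(W)$.

Fix representatives of a basis of $N(W)$. Discard a null set so that the linear relations among their products hold at every point. There are points $x_1,\dots,x_n$ and a basis $u_1,\dots,u_n$ with $u_i(x_j)=\delta_{ij}$. Evaluation at these points maps $E$ onto $\mathbb R^n$, so it is injective. It annihilates $u_iu_j$ for $i\ne j$. □

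**Lemma 3.2** *Under the assumptions of Lemma* 3.1, *let $W>0$ and let $u$ be a member of the basis given there. Then the support $S$ of $u$ is a minimal invariant set.*

*Proof* Normalize $\Lambda(W)=1$. The elements of $N(W)$ supported in $S$ are the multiples of $u$. If $S'\subseteq S$ is invariant, then $1_{S'}u\in N(W)$, so $S'$ is $\emptyset$ or $S$. It remains to prove that $S$ is invariant, and we may assume $\mu(S^c)>0$.

*Step 1. If $U\in L^\infty_+\setminus\{0\}$ vanishes on $S$, then every element of $N(U)$ vanishes on $S$.*

Normalize $\Lambda(U)=1$. For $t\in[0,1]$, put
$$U_t:=tU+\tfrac{1-t}{2}W1_{S^c},\qquad W_t:=W1_S+U_t.$$
We have $T_{W_t}u=u$. Let $\lambda(t)$ be the norm of $T_{W_t}$ on the $a$-orthogonal complement of $u$. This function is continuous, and $\lambda(0)\le1$ because $W_0\le W$.

Suppose that $\lambda(t)=1$ for some $t<1$. Then $\Lambda(W_t)=1$ and $\dim N(W_t)\ge2$. Since $W_t>0$, this space has a basis with disjoint supports. As it contains $u$, each basis element is supported in $S$ or in $S^c$. Those supported in $S$ belong to $N(W)$ and are multiples of $u$. Hence some basis element $v$ is supported in $S^c$, and
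$$a(v)=\int U_tv^2\le\tfrac{1+t}{2}a(v),$$
which is impossible.

It follows that $\lambda(t)<1$ on $[0,1)$, and so $\Lambda(W_1)=1$. For $v\in N(U)$, this gives $\int_SWv^2+a(v)\le a(v)$, which proves the claim.

*Step 2. The set $S$ is invariant.*

Let $g\in L^2(S)$ and $z:=Rg$. Suppose that $Z:=\{z\ne0\}\setminus S$ has positive measure. Take a member $v$ of the basis of $N(1_Z)$ given by Lemma 3.1, and put $Z':=Z\cap\{v\ne0\}$. Then $\mu(Z')>0$ and $\Lambda(1_{Z'})=\Lambda(1_Z)$. Each element of $N(1_{Z'})$ belongs to $N(1_Z)$ and vanishes on $Z\setminus Z'$. Thus $U:=1_{Z'}/\Lambda(1_Z)$ satisfies
$$\Lambda(U)=1,\qquad N(U)=\mathbb Rv .$$

Let $h\in L^\infty$ satisfy $\int Uhv^2=0$. For small $|t|$, choose $v_t\in N(U(1+th))$ differentiably, with $v_0=v$. The eigenvalue has derivative zero at $t=0$. Hence the derivative $\dot v$ at $t=0$ satisfies
$$(I-T_U)\dot v=R(Uhv).$$

By Step 1, $a(z,v_t)=\langle g,v_t\rangle=0$. In particular $a(z,v)=0$, so $z=(I-T_U)\zeta$ for some $\zeta\in D$ with $a(\zeta,v)=0$. Therefore
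$$0=a(z,\dot v)=a(\zeta,R(Uhv))=\int Uhv\zeta .$$
The last integral also vanishes for $h=1$, where it equals $a(v,\zeta)$. So it vanishes for every bounded $h$, and $\zeta=0$ on $Z'$. But then $T_U\zeta=0$, and $z=\zeta$ vanishes on $Z'$. This contradicts $Z'\subseteq Z$. □

**Proposition 3.2** *Assume* (5). *Then $\Omega$ is a countable disjoint union of minimal invariant sets. If, moreover, $a$ is irreducible and the embedding is compact, then $\dim N(W)=1$ for every bounded $W>0$.*

*Proof* The second statement follows from Lemmas 3.1 and 3.2.

For the first, we may suppose the embedding compact by Lemma 2.3, since (5) is unaffected by the change of measure. Condition (5) passes to the restriction of $a$ to an invariant set $S$: replace $w$ by $1_Sw$. By Lemma 3.2, every invariant set of positive measure therefore contains a minimal one. A maximal disjoint family of minimal invariant sets is countable. The complement of its union is invariant, and hence null. □

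## 4 Image Convexity of Quadratic Systems

We can now state the main results.

**Theorem 4.1** *Under* (A1) *and* (A2), *the following statements are equivalent:*

(i) *system* (3) *is image convex;*

(ii) *system* (3) *is convexlike;*

(iii) *for every $\rho\in L^1_+$,*
$$\inf\{a(u):u^2\ge\rho\}=\sup\Big\{\int W\rho:\ W\in L^\infty_+,\ \int Wv^2\le a(v)\ \ \forall v\in D\Big\};$$

(iv) *there is a sign function $s$ such that $sRs$ is positivity preserving.*

**Theorem 4.2** *Under* (A1) *and* (A2), *the following statements are equivalent:*

(i) *system* (4) *is image convex;*

(ii) *system* (4) *is convexlike;*

(iii) *for every $\rho\in L^1_+$,*
$$\inf\{a(u):u^2=\rho\}=\sup\Big\{\int W\rho:\ W\in L^\infty,\ \int Wv^2\le a(v)\ \ \forall v\in D\Big\};$$

(iv) *there is a sign function $s$ such that $se^{-tA}s$ is positivity preserving for all $t>0$;*

(v) *there is a sign function $s$ such that $s|u|\in D$ and $a(s|u|)\le a(u)$ for all $u\in D$.*

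The difficulty is to construct $s$. We shall produce solutions of $Au=f\operatorname{sgn}u$ for a dense set of positive $f$, and prove that their sign can be chosen independently of $f$.

Until the end of the proof of Lemma 4.1, suppose that (5) holds, that $a$ is irreducible, that the embedding is compact, and that $\kappa=1$. Fix $k\in L^2$ with $k>0$ and $\|k\|=1$. For $0<f\le k$ and $0<\varepsilon<1$, put
$$r_u:=\sqrt{u^2+\varepsilon^2k^2},\qquad J_{f,\varepsilon}(u):=a(u)-2\int fr_u .$$
The functional $J_{f,\varepsilon}$ is even, coercive and weakly lower semicontinuous on $D$, so it has minimizers.

Let $u$ be a minimizer and put $W:=f/r_u$. Then
$$0<W\le1/\varepsilon,\qquad u=R(Wu),\qquad\Lambda(W)\le1. \tag{7}$$
The middle relation is the Euler equation. To prove the last one, apply (5) to $u$ and $\sqrt t\,v$. The minimality of $u$ gives
$$t\,a(v)\ge2\int f\Big(\sqrt{r_u^2+tv^2}-r_u\Big).$$
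Divide by $t$, let $t\downarrow0$ and use Fatou's lemma.

From $a(u)=\int Wu^2\le\int k|u|$ and (2), we also obtain
$$a(u)\le1,\qquad\int kr_u\le2,\qquad\int\frac{f\sigma^2}{r_u}\le1. \tag{8}$$
Finally, define
$$\Theta_\varepsilon(u):=\operatorname{sgn}(u)\log\frac{r_u}{\varepsilon k},\qquad\omega:=k\min\{k,\sigma\}.$$

**Lemma 4.1** *In this setting, let $M>1$ and $k/M\le f\le k$. For every $\varepsilon\in(0,1)$ and every minimizer $u^\varepsilon$ of $J_{k,\varepsilon}$, there is a minimizer $\hat u^\varepsilon$ of $J_{f,\varepsilon}$ such that*
$$\int\omega\,\big|\Theta_\varepsilon(\hat u^\varepsilon)-\Theta_\varepsilon(u^\varepsilon)\big|\le\sqrt6\,M\log M+1. \tag{9}$$

*Proof* *Step 1. A uniform spectral gap.* Consider
$$\mathcal C:=\Big\{W\in L^\infty:\ 0\le W\le1/\varepsilon,\ \ \Lambda(W)\le1,\ \ \int k^2/W\le2M\Big\}.$$
The functional $\int k^2/W=\sup_{g\in L^2}\int(2kg-Wg^2)$ is weak\* lower semicontinuous, and so is $\Lambda$. Thus $\mathcal C$ is weak\* compact. Its elements are positive almost everywhere.

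Since the embedding is compact, the map $W\mapsto T_W$ is continuous on $\mathcal C$ from the weak\* topology to the operator norm. By Proposition 3.2, the second eigenvalue of $T_W$, counted with multiplicity, is less than $1$ on $\mathcal C$. (It is taken to be $0$ if $\dim D=1$.) By compactness, it is at most $1-\gamma$ on $\mathcal C$, for some $\gamma=\gamma(\varepsilon,M)>0$.

*Step 2. Comparison of neighbouring minimizers.* Choose $n$ so large that $\eta:=(\log M)/n\le1/4$, and set $f_j:=k(f/k)^{j/n}$ for $0\le j\le n$. Starting from $u_0:=u^\varepsilon$, choose minimizers $u_j$ of $J_{f_j,\varepsilon}$ with $a(u_j,u_{j+1})\ge0$. This is possible because the functionals are even. Write $r_j:=r_{u_j}$ and $W_j:=f_j/r_j$. By (7) and (8), $W_j\in\mathcal C$.

Fix $j<n$ and put
$$Q_j(v):=a(v)-\int W_jv^2,\qquad\beta:=f_{j+1}/f_j,\qquad q:=r_{j+1}/r_j.$$
Then $|\beta-1|\le\eta$. By (7), each $Q_i$ is nonnegative and vanishes at $u_i$. Hence
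$$\begin{aligned}Q_j(u_{j+1})+Q_{j+1}(u_j)&=\int(W_{j+1}-W_j)(r_{j+1}^2-r_j^2)\\&=\int f_jr_j\,(\beta-q)(q-1)\frac{q+1}{q}.\end{aligned} \tag{10}$$

We bound the integrand using $(\beta-q)(q-1)\le\eta|q-1|-(q-1)^2$.

- Where $|q-1|\ge2\eta$, this quantity is at most $-\frac12(q-1)^2$.
- Elsewhere, it is at most $\frac12\eta^2-\frac12(q-1)^2$, and $(q+1)/q<3$.

Since $(q-1)^2/q\ge\log^2q$, in both cases
$$(\beta-q)(q-1)\frac{q+1}{q}\le\frac32\eta^2-\frac12\log^2q .$$
From (8) and (10) we conclude that
$$Q_j(u_{j+1})\le3\eta^2,\qquad\int f_jr_j\log^2q\le6\eta^2. \tag{11}$$
Moreover, $\omega^2/(f_jr_j)\le M^2W_j\sigma^2$. The Cauchy–Schwarz inequality, (8) and (11) now yield
$$\int\omega|\log q|\le\sqrt6\,M\eta. \tag{12}$$

*Step 3. Changes of sign.* Where $u_ju_{j+1}\ge0$, we have
$$|\Theta_\varepsilon(u_{j+1})-\Theta_\varepsilon(u_j)|=|\log q| .$$
This covers all points if $u_j$ is the zero function.

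Otherwise, $u_j$ spans $N(W_j)$. Write $u_{j+1}=\alpha u_j+z$, with $\alpha\ge0$ and $a(u_j,z)=0$. By Step 1 and (11),
$$\gamma\|z\|^2\le\gamma a(z)\le Q_j(z)=Q_j(u_{j+1})\le3\eta^2 .$$
Where $u_ju_{j+1}<0$, we have $|u_{j+1}|\le|z|$, and therefore
$$|\Theta_\varepsilon(u_{j+1})-\Theta_\varepsilon(u_j)|\le|\log q|+2\log\frac{r_{j+1}}{\varepsilon k}\le|\log q|+\frac{z^2}{\varepsilon^2k^2}.$$

Multiply by $\omega\le k^2$, integrate, use (12) and sum over $j$. The result is
$$\int\omega\,|\Theta_\varepsilon(u_n)-\Theta_\varepsilon(u_0)|\le\sqrt6\,M\log M+\frac{3\log^2M}{\gamma\varepsilon^2n}.$$
As $\gamma$ does not depend on $n$, we may take $\hat u^\varepsilon:=u_n$ with $n$ large. □

The bound (9) does not depend on $\varepsilon$, whereas opposite signs on a set of positive measure would contribute a term of order $\log(1/\varepsilon)$. This is the basis of the next proof.

*Proof of Theorem 4.1* Statements (i)–(iii) are equivalent by Proposition 3.1.

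(ii)⇒(iv). By Lemma 2.3, we may assume that the embedding is compact. By Proposition 3.2, it suffices to construct $s$ on each minimal invariant set. After multiplying $a$ by a constant, we are in the setting of Lemma 4.1.

Choose minimizers $u^\varepsilon$ of $J_{k,\varepsilon}$. By (8), along some sequence $\varepsilon\to0$ they converge in $L^2$ and almost everywhere to a function $u$. Fatou's lemma and (8) give $\int k\sigma^2/|u|\le1$. Thus $u\ne0$ almost everywhere, and $s:=\operatorname{sgn}u$ is a sign function.

Let $k/M\le f\le k$, and take $\hat u^\varepsilon$ from Lemma 4.1. Along a further subsequence, $\hat u^\varepsilon\to\hat u$ in $L^2$ and almost everywhere. As before, $\hat u\ne0$ almost everywhere. Dominated convergence in the Euler equation gives
$$\hat u=R(f\operatorname{sgn}\hat u).$$
Furthermore, almost everywhere,
$$\frac{\Theta_\varepsilon(u^\varepsilon)}{\log(1/\varepsilon)}\to s,\qquad\frac{\Theta_\varepsilon(\hat u^\varepsilon)}{\log(1/\varepsilon)}\to\operatorname{sgn}\hat u .$$
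Divide (9) by $\log(1/\varepsilon)$ and apply Fatou's lemma. Since $\omega>0$, we obtain $\operatorname{sgn}\hat u=s$. Consequently,
$$sR(sf)=|\hat u|\ge0 .$$
The function $s$ was chosen independently of $f$ and $M$. The positive multiples of the functions $f$ considered here are dense in $L^2_+$, so (iv) follows.

(iv)⇒(ii). Replacing $a(u)$ by $a(su)$, we may assume $s=1$. Let $a(u)+a(v)=1$, and put
$$\psi:=\sqrt{u^2+v^2},\qquad B:=\{w\in D:a(w)\le1\}.$$
The set $B$ is convex and weakly compact in $L^2$. We must show that $\psi\in B-L^2_+$. Otherwise, there is $f\in L^2_+$ with
$$\langle f,\psi\rangle>\max_{w\in B}\langle f,w\rangle=\langle Rf,f\rangle^{1/2}.$$
Put $f_1:=fu/\psi$ and $f_2:=fv/\psi$, both equal to zero where $\psi=0$. By Lemma 2.1,
$$\langle f,\psi\rangle=a(Rf_1,u)+a(Rf_2,v)\le\big(\langle Rf_1,f_1\rangle+\langle Rf_2,f_2\rangle\big)^{1/2}\le\langle Rf,f\rangle^{1/2},$$
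a contradiction. □

*Proof of Theorem 4.2* Statements (i)–(iii) are equivalent by Proposition 3.1. The equivalence of (iv) and (v) is the first Beurling–Deny criterion [15, Theorem XIII.50], applied to $sAs$.

Suppose that (ii) holds. Then (5) holds with $w^2=u^2+v^2$, so it also holds for each form $a+\lambda\|\cdot\|^2$ with $\lambda\ge0$. Theorem 4.1 and Lemma 2.2 (ii) give (iv).

Conversely, assume (iv), with $s=1$ without loss of generality. Let $u,v\in D$ and $w:=\sqrt{u^2+v^2}$. Lemma 2.1 and the spectral theorem give
$$t^{-1}\langle(I-e^{-tA})w,w\rangle\le a(u)+a(v),\qquad\forall t>0 .$$
Letting $t\downarrow0$, we find $w\in D$ and $a(w)\le a(u)+a(v)$. □

**Remark 4.1** In system (4), adding $\lambda\|\cdot\|^2$ to $a$ amounts to a linear change of the parameter and of the image space which preserves the cone. Thus Theorem 4.2 holds for every densely defined closed form which is bounded below and whose domain satisfies (A2).

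Linear terms can be treated by homogenization. For finite $\Omega$, the next result gives the sign characterization of [10, 11].

**Corollary 4.1** *Assume* (A1) *and* (A2), *and let $b\in L^2$. The system $a(u)-2\langle b,u\rangle\le c$, $u^2=\rho$ is convexlike iff some sign function $s$ satisfies both Theorem* 4.2 (v) *and $sb\ge0$.*

*Proof* For sufficiency, given $u,v\in D$ and $t\in(0,1)$, take $w:=s\sqrt{tu^2+(1-t)v^2}$. The preceding proof gives $a(w)\le ta(u)+(1-t)a(v)$. Also, $\langle b,w\rangle\ge\int|b|\,(t|u|+(1-t)|v|)$.

For necessity, add an atom to $\Omega$ and define
$$\tilde a(u,\tau):=a(u)-2\tau\langle b,u\rangle .$$
Let $(u,\tau)$ and $(v,\tau')$ be given with $\tau\tau'\ne0$, and put $\nu:=\sqrt{\tau^2+\tau'^2}$. Apply convexlikeness to $u/\tau$ and $v/\tau'$ with weight $t=\tau^2/\nu^2$, obtaining $w$. Then
$$(\nu w)^2=u^2+v^2,\qquad\tilde a(\nu w,\nu)\le\tilde a(u,\tau)+\tilde a(v,\tau').$$
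The case $\tau\tau'=0$ follows from the closedness of $\mathcal S$. Thus system (4) for $\tilde a$ is convexlike.

By Remark 4.1, there is a sign function, which we may take equal to $1$ at the new atom, such that $\tilde a(s|u|,|\tau|)\le\tilde a(u,\tau)$. Setting $\tau=0$ gives (v). Letting $\tau\to+\infty$ gives $\langle b,s|u|\rangle\ge\langle b,u\rangle$. Finally, let $u\to b$ in $L^2$ to obtain $sb\ge0$. □

The next example shows that (A2) cannot be omitted.

**Example 4.1** On $D=L^2(0,1)$, let $a(u):=\|u\|^2+(\int u)^2$. For every $\rho\in L^1_+$ there is $w$ with $w^2=\rho$ and $\int w=0$. Hence $p(\rho)=\int\rho$ for both systems. Both sets $\mathcal S$ are closed and convex, so both systems are image convex.

However, $Rg=g-\frac12\int g$. Every sign function $s$ takes the same constant value on two disjoint sets $S,S'$ of positive measure, and then $\langle sRs1_S,1_{S'}\rangle<0$. Thus (iv) fails in Theorem 4.1. Since $R=\int_0^\infty e^{-tA}dt$, it fails in Theorem 4.2 as well.

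## 5 Applications

### 5.1 Applications to Eigenvalue Problems

The Perron–Frobenius theorem for self-adjoint operators derives the simplicity of the first eigenvalue from positivity and irreducibility [15, Section XIII.12]. We show that, for real operators with compact resolvent, these hypotheses are necessary up to a sign function if simplicity is to hold for all weights or all potentials.

Let $\mathcal P$ be a set of bounded, almost everywhere positive functions, closed under sums and positive multiples. Suppose that every $g\in L^1$ with $\int Wg\ge0$ for all $W\in\mathcal P$ is nonnegative. One may take all bounded positive functions. On a bounded open subset of $\mathbb R^d$, one may also take the restrictions of the positive smooth functions on $\mathbb R^d$.

**Theorem 5.1** *Assume* (A1), *let the embedding $D\subseteq L^2$ be compact, and let $\mathcal P$ be as above.*

(a) *The first eigenvalue of $Au=\lambda Wu$ is simple for every $W\in\mathcal P$ iff $a$ is irreducible and $sRs$ is positivity preserving for some sign function $s$.*

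(b) *The lowest eigenvalue of $A-W$ is simple for every $W\in\mathcal P$ iff $a$ is irreducible and, for some sign function $s$, all the operators $se^{-tA}s$ are positivity preserving. In this case the lowest eigenvalue is simple for every $W\in L^\infty$.*

*Proof* (a) The first eigenspace is $N(W)$. Sufficiency follows from Theorem 4.1 and Proposition 3.2.

For necessity, let $B_0$ be the closure in $L^2$ of the set of all $w\in N(W)$ with $a(w)=1$ and $W\in\mathcal P$. This set is compact and contained in $\{w\in D:a(w)\le1\}$.

Let $a(u)+a(v)=1$ and $\rho:=u^2+v^2$. Given $W_1,\dots,W_n\in\mathcal P$, minimize the nonnegative function $\Lambda(W)-\int W\rho$ over their convex hull. Let $W$ be a minimizer, and let $w\in N(W)$ with $a(w)=1$. Differentiating in the direction $W_i-W$, we find
$$\int W_i(w^2-\rho)\ge\int W(w^2-\rho)=\Lambda(W)-\int W\rho\ge0,\qquad i=1,\dots,n.$$
By compactness, some $w\in B_0$ satisfies $\int W(w^2-\rho)\ge0$ for all $W\in\mathcal P$, and hence $w^2\ge\rho$. This proves (5), and Theorem 4.1 provides $s$.

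Suppose that $S$ is invariant, with $S$ and $S^c$ both of positive measure. By simplicity, $\Lambda(W1_S)-\Lambda(W1_{S^c})$ never vanishes on the convex set $\mathcal P$. We may therefore assume that it is always positive. Then all elements of $B_0$ vanish on $S^c$. This contradicts the previous paragraph when $u$ does not vanish on $S^c$.

(b) Suppose that the lowest eigenvalues are simple, and let $\lambda\ge0$. Define $\Lambda(W)$ and $N(W)$ using the form $a+\lambda\|\cdot\|^2$. Then $N(W)$ is the lowest eigenspace of $A-W/\Lambda(W)$, so it is one dimensional for $W\in\mathcal P$. Now apply (a) and Lemma 2.2 (ii).

Conversely, adding a bounded potential preserves irreducibility and condition (v) of Theorem 4.2. After adding a constant to restore (A1), we may apply Proposition 3.2 with the weight $1$. □

### 5.2 Applications to Variational Problems

In concrete cases the sign function can often be identified. We begin with translation invariant energies. Here $\mathcal F$ denotes the unitary Fourier transform.

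**Corollary 5.1** *Let $m:\mathbb R^d\to[1,\infty)$ be continuous and even, with $m(\xi)\to\infty$ as $|\xi|\to\infty$. Let $a(u):=\int m|\mathcal Fu|^2$, defined on the real functions in $L^2(\mathbb R^d)$ for which it is finite. Then:*

(i) *system* (3) *is image convex iff $1/m$ is a positive definite function;*

(ii) *system* (4) *is image convex iff $e^{-tm}$ is a positive definite function for every $t>0$.*

*Proof* Since $m\to\infty$, the Kolmogorov–Riesz theorem gives (A2).

Suppose that $sRs$ is positivity preserving. Every translate $s_h:=s(\cdot+h)$ has the same property. By Lemma 2.2 (i), $ss_h$ is constant on each minimal invariant set. This constant is $\pm1$, is continuous in $h$, and equals $1$ at $h=0$. The minimal invariant sets cover $\mathbb R^d$, by Theorem 4.1 and Proposition 3.2. Hence $s_h=s$ for all $h$, and $s$ is constant. The same conclusion holds if all $se^{-tA}s$ are positivity preserving, since then so is $sRs$.

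By Bochner's theorem, a bounded continuous Fourier multiplier preserves positivity iff it is positive definite. It remains to apply Theorems 4.1 and 4.2. □

For instance, $m=(1+|\xi|^2)^2$ and $m=1+|\xi|^4$ define equivalent norms on $H^2(\mathbb R^d)$. System (3) is image convex for the first, because Bessel kernels are positive. It is not image convex for the second, because a positive definite function with zero Hessian at the origin is constant.

Next we consider the clamped plate.

**Corollary 5.2** *Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, and let $a(u):=\int_\Omega(\Delta u)^2$ on $H^2_0(\Omega)$. The following statements are equivalent:*

(i) *system* (3) *is image convex;*

(ii) *the Green function $\Gamma$ of the clamped plate is nonnegative;*

(iii) *the first eigenvalue of $\Delta^2u=\lambda Wu$ in $H^2_0(\Omega)$ is simple for every positive $W\in C^\infty(\mathbb R^2)$.*

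*On every such domain, system* (4) *fails to be image convex, and there is a smooth potential for which the lowest eigenvalue of the clamped plate is multiple.*

*Proof* The function $\Gamma$ is the reproducing kernel of $H^2_0(\Omega)$. It is continuous, and $\Gamma(x,x)>0$ for $x\in\Omega$. If $s(x)\Gamma(x,y)s(y)\ge0$ almost everywhere, then $s$ is locally constant, and hence constant. In the same way, the indicator of an invariant set is constant, so $a$ is irreducible. The equivalences follow from Theorems 4.1 and 5.1 (a).

If (4) were image convex, the sign function in Theorem 4.2 would again be constant. Then $H^2_0(\Omega)$ would be stable under $u\mapsto|u|$, which is false. The last assertion follows from Theorem 5.1 (b). □

Statement (ii) holds on a disc by Boggio's formula, and fails on sufficiently eccentric ellipses by a theorem of Garabedian; see [16, 17]. On such an ellipse, some smooth positive mass density therefore gives a multiple fundamental frequency, and some constraint $u^2\ge\rho$ gives a duality gap.

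Finally, we consider a time dependent system in $L^2(\mathscr T,\mathbb R^r)$, where $\mathscr T=[0,T]$. This is one of the spaces used for the dynamic problems of [3].

**Corollary 5.3** *Let $M(t)$ be a bounded measurable family of symmetric $r\times r$ matrices. The system*
$$\int_{\mathscr T}\big(|u'|^2+\langle M(t)u,u\rangle\big)\,dt\le c,\qquad u_i^2=\rho_i\ \ (i=1,\dots,r),\qquad u\in H^1(\mathscr T,\mathbb R^r),$$
*is image convex iff there are constants $s_i=\pm1$ such that $s_is_jM_{ij}(t)\le0$ almost everywhere for all $i\ne j$.*

*Proof* Take $\Omega:=\mathscr T\times\{1,\dots,r\}$ and use Remark 4.1. Applied to $u=(1,\dots,1)$, condition (v) of Theorem 4.2 forces each $s_i$ to be constant. For constant signs, that condition reads
$$\sum_{i\ne j}\int_{\mathscr T}M_{ij}\big(s_is_j|u_iu_j|-u_iu_j\big)\,dt\le0 .$$
This holds under the stated sign condition. For the converse, take $u_i=s_i\varphi$, $u_j=-s_j\varphi$ and all other components zero, with $\varphi\in H^1(\mathscr T)$ arbitrary. □

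## 6 Conclusions

For real, closed, coercive quadratic forms with a locally compact embedding, we have characterized the image convexity of systems with pointwise constraints on $u^2$. It is equivalent to convexlikeness, to the absence of a duality gap, and to a positivity property of the data up to a sign function. This property concerns the Green operator for lower bounds and the semigroup for equalities. When the resolvent is compact, the same properties, together with irreducibility, characterize the simplicity of the first eigenvalue for all positive weights and all potentials, respectively.

We do not assert that the dual supremum is attained. Without local compactness, oscillation of signs is a further source of image convexity, as Example 4.1 shows, and we leave the classification of that case open.
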